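# The Minimax Convergence Rate of Personalized Federated Learning With Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Personalized federated learning (PFL) trains a shared model that every client adapts by one gradient step of size $\eta$. Wei et al. analyzed a version of PFL with Rényi differential privacy (RDP), but their non-convex bound does not vanish as the data grow. Under the same assumptions, we determine the best achievable convergence rate up to logarithmic factors. For $U$ clients with $n$ records each, model size $d$ and privacy budget $\mu$, let $\varphi=\sqrt{d/(Un^2\mu)}$. We first design an algorithm whose expected population gradient norm is $O(\varphi^{2/5}+\eta^{5/6}\varphi^{1/3}+1/n)$. We then prove that the first two terms are unavoidable, up to logarithms, once $U$ and $d$ are polylogarithmic in $1/\varphi$. The lower bound covers every protocol with an untrusted server, with any number of rounds and any local computation. Thus personalization does not affect the rate for $\eta\lesssim\varphi^{2/25}$, whereas a constant $\eta$ lowers the optimal exponent from $2/5$ to $1/3$.

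***Index Terms*—** Federated learning, meta-learning, differential privacy, minimax lower bounds.

## I. Introduction

Federated learning (FL) lets many clients train a model without pooling their records. When their distributions differ, a single model may serve them poorly. PFL based on meta-learning [2], [3] therefore learns an initialization that each client fine-tunes. Since the training messages can expose individual records, they must also be privatized.

Wei et al. [1] proposed RDP-PFL, which clips and perturbs both stages of the meta-update. Their main non-convex guarantee [1, Thm. 3] is an $O(1/T)$ term plus an error floor, where $T$ is the number of rounds. With the estimate of [1, Lemma 4], this floor contains a positive multiple of $\eta LB$, where $L$ and $B$ bound the Hessians and gradients. It persists for every sample size and privacy budget.

Results on private non-convex optimization do not settle the problem. The empirical rate $\varphi^{2/3}$ of [4], [5] requires every record to have a Lipschitz, smooth loss, whereas [1] assumes only bounded variances. Under a second-moment condition, [6] obtains the empirical rate $\varphi^{1/3}$ with a trusted curator and gives no matching lower bound. The lower bounds in [4], [5] have order $\varphi$. None of these works treats an adaptation step.

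In this paper, we show that the minimax rate is, up to logarithms,

$$\mathcal E=\varphi^{2/5}+\eta^{5/6}\varphi^{1/3},\qquad \varphi=\sqrt{\frac{d}{Un^2\mu}}. \tag{1}$$

The contributions are the following.

- We give a private PFL algorithm with error $O(\mathcal E+1/n)$ on the population objective. This removes the floor in [1].
- We prove a lower bound $\Omega(\mathcal E/\log^{14}(1/\varphi))$ for arbitrary interactive protocols. To our knowledge, no matching lower bound was known for private non-convex PFL.
- Both bounds are uniform over $\eta\in[0,1/L]$. They identify when, and by how much, personalization raises the cost of private training.

Section II gives the model and Section III the algorithm. Sections IV and V present the upper and lower bounds. Section VI discusses related works, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Framework of PFL

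Each client $i\in\{1,\dots,U\}$ holds $n$ independent records from its own distribution $\mathcal P_i$. The loss $f(w;\xi)$ is $C^2$ in $w\in\mathbb R^d$. Its first two derivatives are unbiased for those of $F_i(w)=\mathbb E_{\xi\sim\mathcal P_i}f(w;\xi)$. The objective is

$$G(w)=\frac1U\sum_{i}G_i(w),\qquad G_i(w)=F_i(w-\eta\nabla F_i(w)).$$

We write $\nabla G_i=a_i-\eta c_i$, where

$$a_i(w)=\nabla F_i(w-\eta\nabla F_i(w)),\qquad c_i(w)=\nabla^2F_i(w)\,a_i(w).$$

Norms are Euclidean or operator norms. The following are Assumptions 1–4 of [1], together with a bound on the initial gap.

*Assumption 1:* $\|\nabla F_i\|\le B$, and $G(0)-\inf G\le\Delta$.

*Assumption 2:* $\nabla F_i$ is $L$-Lipschitz and $\nabla^2F_i$ is $\rho$-Lipschitz.

*Assumption 3:* $\nabla F_i$ and $\nabla^2F_i$ are within $\varepsilon$ and $\gamma$, respectively, of their averages over clients.

*Assumption 4:* For all $i$ and $w$,

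$$\mathbb E\|\nabla f(w;\xi)-\nabla F_i(w)\|^2\le\sigma_G^2,\qquad \mathbb E\|\nabla^2 f(w;\xi)-\nabla^2F_i(w)\|^2\le\sigma_H^2 .$$

The constants in these assumptions are arbitrary, positive and fixed, and implicit constants depend only on them. Throughout, $0\le\eta\le1/L$ and $0<\mu\le1$. We treat only the non-convex setting of [1], because strong convexity on $\mathbb R^d$ is incompatible with Assumption 1.

### B. Rényi Differential Privacy

In a protocol, the clients and the server send finitely many messages, one at a time. Each message depends on earlier messages, the sender's data, and the sender's independent randomness. The transcript $\Pi$ consists of all messages and ends with the output $\hat w$.

*Definition 1:* A protocol is *$\mu$-private* if replacing one record of one client changes the law of $\Pi$ by at most $\alpha\mu$ in Rényi divergence of order $\alpha$, for every $\alpha>1$.

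This is $(\alpha,\alpha\mu)$-RDP [7] at all orders, also called zero-concentrated differential privacy. We use three facts from [8].

- **(P1)** Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $s$ costs $s^2/(2\sigma^2)$, and costs add under adaptive composition.
- **(P2)** Replacing $k$ records gives Rényi divergence at most $\alpha k^2\mu$, and hence KL divergence at most $k^2\mu$.
- **(P3)** $\mu$-privacy implies $(\mu+2\sqrt{\mu\log(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$.

## III. Differentially Private Personalized Federated Learning

### A. Block-Clipped PFL

The algorithm performs the inner step separately inside small blocks of records and clips the result of each block. It tracks the average of the $a_i$ through increments, and it refreshes the average of the $c_i$ at a frequency proportional to $\eta$.

Fix an integer $1\le b\le n/9$ and set

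$$b_1=b_2=b,\quad b_3=\max\{1,\lceil\eta Lb\rceil\},\qquad T_1=b,\quad T_2=b^2,\quad T_3=bb_3 .$$

Each client splits its data into three disjoint *stores*. Store $k$ has $m_k=\lfloor n/(9b_k)\rfloor$ blocks. A block $Z=(Z_1,Z_2,Z_3)$ of that store has three parts of $b_k$ records each. With $f(\cdot;Z_l)$ the average loss over a part, define

$$\hat a(w)=\nabla f\big(w-\eta\nabla f(w;Z_1);Z_2\big),\qquad \hat c(w)=\nabla^2f(w;Z_3)\,\hat a(w).$$

Let $C=2\max\{B,2L,LB\}$, and let $\operatorname{clip}$ be the projection onto the ball of radius $C$. For a block statistic $S$, the operation $\operatorname{Ask}_k[S]$ makes every client upload

$$\frac1{m_k}\sum_{Z\in\text{store }k}\operatorname{clip}S(Z)+\mathcal N(0,\sigma_k^2I),\qquad \sigma_k^2=\frac{2C^2T_k}{\mu m_k^2}.$$

Its *answer* is the average of the uploads.

> **Algorithm 1: Block-Clipped PFL**
>
> Set $w^0=0$ and $T=b^2$. For $t=0,\dots,T-1$:
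>
> 1. If $b$ divides $t$, set $a^t=\operatorname{Ask}_1[\hat a(w^t)]$. Otherwise set $a^t=a^{t-1}+b^{-1}\operatorname{Ask}_2[\,b(\hat a(w^t)-\hat a(w^{t-1}))\,]$.
> 2. If $\lceil b/b_3\rceil$ divides $t$, set $c^t=\operatorname{Ask}_3[\hat c(w^t)]$. Otherwise set $c^t=c^{t-1}$.
> 3. Set $g^t=a^t-\eta c^t$ and $w^{t+1}=w^t-g^t/(b\|g^t\|)$.
>
> Output $\hat w$ drawn uniformly from $w^0,\dots,w^{T-1}$.

### B. Privacy Analysis

**Theorem 1:** *Algorithm 1 is $\mu$-private.*

*Proof:* See Appendix A. ∎

## IV. Convergence Analysis

### A. Challenges in Analyzing Block-Clipped PFL

*1) Bias and Clipping:* The inner step is nonlinear in the data, and individual records may have unbounded derivatives. The block size controls both effects.

**Lemma 1:** *Fix $w,w'$ with $\|w-w'\|\le1/b$, and draw a block of store $k$ from $\mathcal P_i$. Then $\hat a(w)$ and $\hat c(w)$ have bias $O(1/b_k)$ for $a_i(w)$ and $c_i(w)$. For each of $\hat a(w)$, $b(\hat a(w)-\hat a(w'))$ and $\hat c(w)$, clipping changes the mean by $O(1/b_k)$, and the clipped statistic has variance $O(1/b_k)$.*

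*2) Reuse of Data:* The iterates depend on the blocks at which they are evaluated. Define the *sampling error* of a query as its noiseless answer minus the client average of the population means of the clipped statistic.

**Lemma 2:** *Let $\Xi$ be the sampling error of a query to store $k$. If $u$ is a function of the answers and $\|u\|\le1$, then $\mathbb E\langle u,\Xi\rangle=O(1/b_k)$.*

### B. Non-Convex Setting

**Theorem 2:** *Under Assumptions 1, 2 and 4, Algorithm 1 satisfies*

$$\mathbb E\|\nabla G(\hat w)\|=O\big(T^{-1/2}+\varphi T^{3/4}+\eta^{5/2}\varphi T\big). \tag{2}$$

*A suitable $b$ gives $\mathbb E\|\nabla G(\hat w)\|=O(\mathcal E+1/n)$. Two runs followed by a validation step give a $\mu$-private protocol with $\mathbb E\|\nabla G(\hat w)\|^2=O(\mathcal E^2+1/n^2)$.*

*Proof:* See Appendix C. ∎

*Remark 1:* Wei et al. observed that there is a best number of rounds. Bound (2) is minimized at $T\asymp\mathcal E^{-2}$. The term $1/n$ is at most $\mathcal E$ whenever $U\mu\le dn^3$.

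## V. Lower Bound Analysis

We build a function whose stationary points reveal the last of a long sequence of hidden keys. We then show that a protocol must acquire information about every earlier key in order to find the last one.

### A. A Recursive Hard Function

Fix integers $\Lambda\ge2$ and $h$. By the Gilbert–Varshamov bound, there is a set $\mathcal Y\subset\{\pm h^{-1/2}\}^h$ of $M\ge e^{h/8}$ unit vectors at pairwise distance at least $1$.

Take a complete binary tree with leaves at level $0$ and root at level $\Lambda$. Number its $J=2^{\Lambda+1}-2$ non-root nodes in post-order, so that node $J$ is the right child of the root. Node $j$ has a *key* $z_j\in\mathcal Y$.

Each level $\ell\in\{1,\dots,\Lambda\}$ has three *registers*, $x_\ell,x'_\ell\in\mathbb R^h$ and $s_\ell\in\mathbb R$, shared by all its nodes. Let $\mathbf x$ collect the registers, and let $A$ be the diagonal matrix that multiplies level $\ell$ by $2^{\ell/2}$. Put $u=A\mathbf x$ and $\|\cdot\|_A=\|A^{-1}\cdot\|$, so that $\|\cdot\|_A\le\|\cdot\|$.

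Fix smooth functions with the following properties.

- $\chi$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- $\omega$ is nonincreasing with values in $[0,1]$, constant near $0$, zero on $[3/8,\infty)$, and $\omega'\le-2$ on $[1/8,1/4]$.
- $\psi$ is nondecreasing with values in $[0,30]$, its derivative has compact support, and $\psi'\ge5$ on $[-1,4]$.

For $y\in\mathcal Y$, define a gate and a pointer by

$$m_y(x)=\chi(8\|x-y\|),\qquad q_y(o)=\chi(\|o\|-1)\,(3+\langle y,o\rangle)\in[0,6].$$

A node $j$ of level $\ell$ has a function $\Psi_j$ of the registers of levels at most $\ell$ and of an output variable $o\in\mathbb R^h$. For a leaf, $\Psi_j=2q_{z_j}(o)$. Otherwise, let the left and right children be $j_0,j_1$, with keys $y,y'$. Write $(x,x',s)$ for the level-$\ell$ registers, put $H_\ell=43(\ell+1)2^\ell$, and set

$$\begin{aligned}\Psi_j={}&\chi(s)\,\Psi_{j_0}|_{o=x}+\chi(5-s)\,m_y(x)\Big[\Psi_{j_1}|_{o=x'}+2^{\ell+1}m_{y'}(x')\,q_{z_j}(o)\Big]\\&+2^\ell\omega(\|x-y\|)+m_y(x)\Big[H_{\ell-1}(1-\chi(s))+2^\ell\psi(s)\Big].\end{aligned}\tag{3}$$

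The second line is the *lock* of node $j$. At the root we omit the term containing $q_{z_j}$ and call the result $\Psi^z(u)$.

**Lemma 3:** *If $\|u-\nabla\Psi^z(u)\|_A\le1/10$, then $\|x'_\Lambda-z_J\|\le1/4$.*

Next we make the construction linear in a table of coefficients. Expanding (3) gives one pointer term for each non-root node and one lock term for each internal node, each multiplied by the gates of its ancestors.

*Step $j$* consists of the pointer term of node $j$ and, if node $j-1$ is a left child, the lock term of the parent of $j-1$. Apart from $z_j$, the terms of step $j$ involve the same set of keys $(z_k)_{k\in\mathcal S_j}$, and

$$\mathcal S_j\subset\{1,\dots,j-1\},\qquad |\mathcal S_j|\le\Lambda+1,\qquad j-1\in\mathcal S_j\ \ (j\ge2). \tag{4}$$

Indeed, an internal node is preceded by its right child. A leaf other than the first is the leftmost leaf of some right subtree, and is preceded by the left sibling of that subtree's root.

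A *cell* is a pair $\mathsf c=(j,(y_k)_{k\in\mathcal S_j})$ with $y_k\in\mathcal Y$. The *true cell* $\mathsf c_j$ has $y_k=z_k$. A *table* $\Theta$ assigns a vector $(\Theta^1_{\mathsf c},\Theta^2_{\mathsf c})\in\mathbb R^{2h}$ to every cell, and $\|\Theta\|_\infty$ is the largest norm of these vectors.

Let $e=h^{-1/2}(1,\dots,1)$. For each cell $\mathsf c$, take the terms of step $j$ and make three changes:

- replace $z_k$ by $y_k$ for $k\in\mathcal S_j$;
- replace $3+\langle z_j,o\rangle$ by $3\langle e,\Theta^2_{\mathsf c}\rangle+\langle\Theta^1_{\mathsf c},o\rangle$;
- multiply the lock term by $\langle e,\Theta^2_{\mathsf c}\rangle$.

Let $\Phi[\Theta](u)$ be the sum over all cells, and let $\Phi_\ell[\Theta]$ be the part belonging to nodes of level $\ell$. These are linear in $\Theta$. If $\Theta^z$ equals $(z_j,e)$ at each $\mathsf c_j$ and zero elsewhere, then $\Phi[\Theta^z]=\Psi^z$.

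**Lemma 4:** *Let $\|\Theta\|_\infty\le1$. Then $\|\nabla^k\Phi_\ell[\Theta]\|=O(\Lambda^42^{\ell(1-k/2)})$ for $0\le k\le3$. For any sum of the $\Phi_\ell[\Theta]$ over a set of levels, the gradient has $\|\cdot\|_A$-norm $O(\Lambda^5)$, and the Hessian has operator norm $O(\Lambda^5)$ with respect to $\|\cdot\|_A$.*

### B. Hiding the Keys in the Data

Draw the keys independently and uniformly. Form $Q$ disjoint groups of clients, called *parties*, and give all other clients fixed data. Put $\beta=10^{-3}$.

Given $z$, party $g$ receives a table $\Theta_g$ whose scalar entries lie in $\{\pm1/(\beta\sqrt h)\}$, with $\mathbb E\Theta_g=\Theta^z$. All entries of all parties are independent. Thus the signs are uniform outside the true cells and have bias $\pm\beta$ inside them.

Let $\ell_0=\lceil\log_2(1200(\Lambda+2))\rceil$. Call a cell *fine* if its terms all belong to nodes of level at most $\ell_0$, and *coarse* otherwise. Split $\Theta_g=\Theta_g^{\rm co}+\Theta_g^{\rm fi}$ accordingly. A record of a client in party $g$ consists of a fixed label of that client and the table

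$$\Theta_g^{\rm co}+p^{-1}\Theta_g^{\rm fi}\ \text{ with probability }p,\qquad \Theta_g^{\rm co}\ \text{ otherwise}. \tag{5}$$

Records of the first kind are called *flagged*.

**Lemma 5:** *Suppose $h$ exceeds an absolute constant and $QJ\sqrt{U\mu n^2}\le e^{h/60}/20$. If a $\mu$-private protocol identifies $z_J$ with probability at least $1/2$, then $U\mu n^2p^2\ge2^\Lambda h/5400$.*

### C. The Minimax Rate

**Theorem 3:** *There are $\varphi_0,c_0>0$, depending only on the constants in Assumptions 1–4, with the following property. Let $\varphi\le\varphi_0$, $d\ge\log^3(1/\varphi)$, $U\ge\log^{15}(1/\varphi)$ and $\eta\in[0,1/L]$. There is a loss $f$ such that, for every $\mu$-private protocol, some client distributions satisfying Assumptions 1–4 give*

$$\mathbb E\|\nabla G(\hat w)\|\ge c_0\,\frac{\varphi^{2/5}+\eta^{5/6}\varphi^{1/3}}{\log^{14}(1/\varphi)} .$$

*Proof:* See Appendix F. ∎

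*Remark 2:* If also $U\mu\le dn^3$, the minimax error is $\tilde\Theta(\mathcal E)$. In the squared metric of [1] it is $\tilde\Theta(\mathcal E^2)$. The two terms of $\mathcal E$ are equal at $\eta=\varphi^{2/25}$.

*Remark 3:* Theorem 3 uses RDP at all orders. We do not claim it for $(\epsilon,\delta)$-privacy alone, a trusted server, or secure aggregation. The powers of the logarithms are not optimized, and we do not claim that the term $1/n$ in Theorem 2 is necessary.

## VI. Related Works

### A. Federated Meta-Learning

The objective comes from [2]. Its non-private federated analysis, and the estimator built from three independent batches, appear in [3]. Private meta-learning with convex losses is studied in [12], [13]. The work in [14] analyzes private personalization by regularization under strong convexity. The closest work to ours is [1].

### B. Machine Learning With Differential Privacy

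Step 1 of Algorithm 1 is the SPIDER recursion [9], which was privatized in [4], [5]. The use of bounded Hessian variance for variance reduction appears in [10]. Lemma 2 follows the leave-one-out approach of Feldman and Steinke [11]. With a trusted curator and Lipschitz, smooth records, [15] improves the rate of [4] in low dimension.

The lower bound also draws on earlier ideas. Rare, large records are standard in private heavy-tailed estimation [16]. Gated chains underlie the oracle lower bounds in [17], and multiscale constructions give query lower bounds in fixed dimension [18], [19]. Those bounds do not apply when clients hold entire loss functions. The factorization of transcripts is classical in information complexity [20]. It was connected to privacy in [21], [22], and pointer chasing was used for local privacy in [23].

The new ingredients are the additive construction (3), Lemma 5, and the embedding of the small scales through the adaptation step.

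## VII. Conclusion

We have replaced the error floor of private non-convex PFL by the rate $\varphi^{2/5}+\eta^{5/6}\varphi^{1/3}$, and have shown that it is optimal up to logarithms under the stated conditions on $U$ and $d$. Natural next questions are the sharp dependence on client heterogeneity and the rate with a trusted server.

## Appendix A: Proof of Theorem 1

A record lies in at most one block, say in store $k$. Given the earlier messages, it affects only its client's uploads from that store. There are at most $T_k$ of these, each with sensitivity $2C/m_k$. By (P1), each costs $\mu/T_k$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Put $s=b_k$. For fixed $x,x',e$, the statistics

$$\nabla f(x;Z_l),\qquad \nabla^2f(x;Z_l)e,\qquad \nabla f(x;Z_l)-\nabla f(x';Z_l)$$

have variances at most $\sigma_G^2/s$, $\sigma_H^2\|e\|^2/s$ and $\sigma_H^2\|x-x'\|^2/s$. The last bound follows by integrating the Hessian along the segment.

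Let $\hat\theta=w-\eta\nabla f(w;Z_1)$ and $\theta=\mathbb E\hat\theta$, and use primes for $w'$. Then $\mathbb E\|\hat\theta-\theta\|^2=O(1/s)$. Taylor's formula gives

$$\|\mathbb E\hat a-a_i\|\le\tfrac\rho2\,\mathbb E\|\hat\theta-\theta\|^2 .$$

Since $\mathbb E\hat c=\nabla^2F_i(w)\mathbb E\hat a$, both bias claims follow. Conditioning on $Z_1$ gives $\mathbb E\|\hat a-a_i\|^2=O(1/s)$. Conditioning on $(Z_1,Z_2)$ then gives $\mathbb E\|\hat c-c_i\|^2=O(1/s)$.

For the increment, put $\hat\delta=b(\hat\theta-\hat\theta')$ and $\delta=\mathbb E\hat\delta$. Then $\|\delta\|\le2$ and $\mathbb E\|\hat\delta-\delta\|^2=O(1/s)$. Given $Z_1$, the increment has variance at most $\sigma_H^2\|\hat\delta\|^2/s$ and mean $\hat H\hat\delta$, where $\hat H$ averages $\nabla^2F_i$ over $[\hat\theta',\hat\theta]$. Let $H$ be the average over $[\theta',\theta]$. Then

$$\|\hat H\hat\delta-H\delta\|\le L\|\hat\delta-\delta\|+2\rho\big(\|\hat\theta-\theta\|+\|\hat\theta'-\theta'\|\big).$$

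Hence each of the three statistics $S$ satisfies $\mathbb E\|S-S^*\|^2=O(1/s)$ for a deterministic $S^*$ of norm at most $C/2$. The remaining claims follow from $\|\operatorname{clip}S-S^*\|\le\|S-S^*\|$ and

$$\|\operatorname{clip}S-S\|\le(\|S-S^*\|-C/2)_+\le\|S-S^*\|^2/(2C).\qquad∎$$

*Lemma 2.* Fix a block $Z$ of store $k$. For the $t$-th query to that store, let $e_t$ be the clipped statistic at $Z$ minus its population mean. Let $\mathsf P$ be the joint law of the data and answers. Let $\mathsf P'$ be their law when the contribution of $Z$ is always replaced by its population mean.

Under $\mathsf P'$, the answers are independent of $Z$. Therefore $\mathbb E_{\mathsf P'}\langle u,e_t\rangle=0$, and Lemma 1 gives $\mathbb E_{\mathsf P'}\|e_t\|^2\le v$ with $v=O(1/b_k)$. The chain rule for Gaussian answers yields

$$\mathsf H^2:=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf P'})^2\le{\rm KL}(\mathsf P'\|\mathsf P)\le\frac{T_kv}{2Um_k^2\sigma_k^2}\le\frac v{4C^2}.$$

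Now use the identity

$$d\mathsf P-d\mathsf P'=(\sqrt{d\mathsf P}-\sqrt{d\mathsf P'})^2+2\sqrt{d\mathsf P'}(\sqrt{d\mathsf P}-\sqrt{d\mathsf P'}).$$

With $\|e_t\|\le2C$ and Cauchy–Schwarz, it gives $\mathbb E_{\mathsf P}\langle u,e_t\rangle\le2C\mathsf H^2+2\sqrt v\,\mathsf H=O(v)$. Averaging over blocks and clients proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Let $u$ be the unit vector along $g^t-\nabla G(w^t)$. It is a function of the answers. Each answer is the sum of an unclipped population mean, a clipping bias, a sampling error and Gaussian noise. We bound their contributions to $\mathbb E\langle u,g^t-\nabla G(w^t)\rangle$.

In $a^t$, the unclipped means telescope to the population mean of $\hat a$ at $w^t$. The weights of the answers sum to at most $2$. By Lemmas 1 and 2, everything except the noise contributes $O(1/b)$.

The value $c^t$ was computed within distance $1/b_3$ of $w^t$, and $c_i$ is $(\rho B+2L^2)$-Lipschitz. Apart from noise, $\eta c^t$ therefore contributes $O(\eta/b_3)=O(1/b)$.

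The noise in an answer from store $k$ has root mean square $O(\varphi b_k\sqrt{T_k})$. By independence, the noise in $a^t$ is $O(\varphi b^{3/2})$. The noise in $\eta c^t$ is

$$O(\eta\varphi b_3^{3/2}b^{1/2})=O(\eta^{5/2}\varphi b^2+\varphi b^{1/2}).$$

Altogether,

$$\mathbb E\|g^t-\nabla G(w^t)\|=O(1/b+\varphi b^{3/2}+\eta^{5/2}\varphi b^2).$$

The gradient of $G$ is $L'$-Lipschitz with $L'=4L+\eta\rho B$. Hence

$$G(w^{t+1})\le G(w^t)-\tfrac1b\|\nabla G(w^t)\|+\tfrac2b\|g^t-\nabla G(w^t)\|+\tfrac{L'}{2b^2}.$$

Summing over $t$ gives (2). Take $b=\lfloor\min\{1/\mathcal E,n/27\}\rfloor$ and use $\varphi\le\mathcal E^{5/2}$ and $\eta^{5/2}\varphi\le\mathcal E^3$. If $b<2$, the claims are trivial because $\|\nabla G\|\le2B$.

For the squared norm, run the algorithm on two disjoint thirds of the data. The gradient norms $Y_1,Y_2$ of the outputs are i.i.d. By Markov's inequality,

$$\mathbb E\min(Y_1,Y_2)^2=\int_0^\infty2t\Pr(Y_1>t)^2\,dt\le2(\mathbb EY_1)^2 .$$

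Estimate $\nabla G$ at both outputs using stores 1 and 3 of the last third. These data are independent of the two points, so the mean squared error is $O(\mathcal E^2+n^{-2}+1/(Un))$. Moreover, $1/(Un)\le\varphi\le\mathcal E^2$. Returning the point with the smaller estimated norm proves the bound. Privacy holds because the thirds are disjoint. ∎

## Appendix D: Proofs of Lemmas 3 and 4

*Lemma 3.* Induction gives $0\le\Psi_j\le2H_{\ell-1}+43\cdot2^\ell=H_\ell$. The variable $o$ enters $\Psi_j$ only through $2^{\ell+1}\pi_jq_{z_j}(o)$, where $\pi_j=1$ at a leaf and $\pi_j=\chi(5-s)m_y(x)m_{y'}(x')$ otherwise.

For a register $\mathsf r$ of level $k$, call $\mathsf r-2^{-k}\nabla_{\mathsf r}\Psi_j$ its *residual*. We prove by induction that, for any fixed $o$, if all residuals have norm at most $1/10$, then $\pi_j=1$. At the root the residuals are the components of $A^{-1}(u-\nabla\Psi^z)$, so this proves the lemma.

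First observe that, for $\lambda\ge0$,

$$\|x-\nabla q_y(x)+\lambda(x-y)\|\le\tfrac1{10}\ \Longrightarrow\ \|x-y\|\le\tfrac1{10}. \tag{6}$$

If $\|x\|>2$, the vector on the left has inner product greater than $1$ with $x/\|x\|$. If $\|x\|\le2$, it equals $(1+\lambda)(x-y)$.

The claim is trivial at a leaf. At an internal node, all coefficients of $m_y(x)$ in (3) are nonnegative. The residual of $x$ is therefore

$$x-\chi(s)\pi_{j_0}\nabla q_y(x)+\lambda(x-y)\qquad\text{for some }\lambda\ge0.$$

On the annulus $1/8\le\|x-y\|\le1/4$, the term $\omega$ ensures $\lambda\|x-y\|\ge2$, while the rest has norm at most $5/4$. So $x$ is not in this annulus, and $m_y(x)\in\{0,1\}$.

Suppose $m_y(x)=0$. Then $\partial_s\Psi_j\le0$, so $s\le1/10$ and $\chi(s)=1$. The lower-level residuals are those of $\Psi_{j_0}$, so $\pi_{j_0}=1$. Now (6) gives $m_y(x)=1$, a contradiction.

Thus $m_y(x)=1$. Since $\Psi_{j_0}\le H_{\ell-1}$, we have $\partial_s\Psi_j\ge2^\ell\psi'(s)$. Hence $s\ge\psi'(s)-1/10$, which forces $s>4$. The lower-level residuals are then those of $\Psi_{j_1}$, so $\pi_{j_1}=1$. The residual of $x'$ has the form in (6) with key $y'$. Therefore $m_{y'}(x')=1$ and $\pi_j=1$. ∎

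*Lemma 4.* Terms of distinct nodes of the same level have disjoint closed supports, because they carry the factors $\chi(s)$ and $\chi(5-s)$ at a common ancestor. The versions of one term in distinct cells also have disjoint closed supports, because they confine some register to balls of radius at most $3/8$ around different keys. Near any point, $\Phi_\ell$ therefore contains at most one pointer term and one lock term.

Such a term is a product of $O(\Lambda)$ factors. All but one take values in $[0,1]$ and have dimension-free bounds on their first three derivatives. The remaining factor and its derivatives are $O(\Lambda2^\ell)$. The product rule gives

$$\|\nabla_{\mathbf x}^k\Phi_\ell\|=O(\Lambda^42^\ell),\qquad k\le3.$$

Only registers of level at least $\ell$ occur in $\Phi_\ell$, so the substitution $u=A\mathbf x$ gives the first claim. For the second, note that $A^{-1}\nabla_u\Phi_\ell=A^{-2}\nabla_{\mathbf x}\Phi_\ell$ and $A^{-1}(\nabla_u^2\Phi_\ell)A=A^{-2}\nabla^2_{\mathbf x}\Phi_\ell$. Both have norm $O(\Lambda^4)$, and we sum over the levels. ∎

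## Appendix E: Proof of Lemma 5

There are finitely many possible datasets, so the message distributions have densities with respect to data-independent kernels. The density of any transcript prefix is a product of one factor per client and a data-independent factor. This remains true after averaging over independent client data, and it holds party by party after averaging over independent tables.

Taking logarithms, for two product laws of the client data we obtain

$${\rm KL}(\mathsf P\|\mathsf P')=\sum_i{\rm KL}(\mathsf P\|\mathsf P^{(i)}), \tag{7}$$

where $\mathsf P^{(i)}$ switches only client $i$ to its primed law. By (P2), any two fixed data collections give transcript laws within KL divergence $\mathcal B=U\mu n^2$. By convexity, the mutual information between tables and transcript is at most $\mathcal B$ under any distribution of the tables.

We bound $I(z;\Pi)$ from above in Step 1 and from below in Steps 2–4.

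**Step 1: Upper bound on the information.** The law of the coarse tables depends on at most $(\Lambda+2)2^{\Lambda-\ell_0+1}$ keys, each of entropy at most $h$. Hence $I(z;\Theta^{\rm co})\le2^\Lambda h/600$.

Condition on all tables, and apply (7) with $\mathsf P'$ the law in which no record is flagged. This law depends only on $\Theta^{\rm co}$. Fix a client. Let $N\sim{\rm Bin}(n,p)$ count its flagged records, and let $\mathsf R_k$ be the transcript law given $N=k$.

Put $q=\Pr(N=1\mid N\le1)\le np$. Privacy at order $2$ gives

$${\rm KL}\big((1-q)\mathsf R_0+q\mathsf R_1\,\|\,\mathsf R_0\big)\le q^2\int\frac{(d\mathsf R_1-d\mathsf R_0)^2}{d\mathsf R_0}\le q^2(e^{2\mu}-1)\le7\mu n^2p^2 .$$

By convexity and (P2), the values $N\ge2$ add at most

$$\mu\,\mathbb E[N^2\mathbf 1_{N\ge2}]\le2\mu\,\mathbb E[N(N-1)]\le2\mu n^2p^2.$$

Summing over clients bounds $I(z;\Pi\mid\Theta^{\rm co})$, and so

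$$I(z;\Pi)\le2^\Lambda h/600+9U\mu n^2p^2. \tag{8}$$

**Step 2: Biasing one party is undetectable.** Let $\nu_k$ be the law of a table in which only $\mathsf c_1,\dots,\mathsf c_k$ are biased. It depends only on $z_{\le k}$. The density of a biased cell relative to a uniform one lies in $[\Gamma^{-1},\Gamma]$, where $\Gamma=e^{3\beta h}$.

Fix $j<J$, the keys $z_{<j}$ and a party $g$. Give the other parties fixed table laws that do not depend on $z_{\ge j}$. Let $\mathsf T_k$ be the transcript law when party $g$ has law $\nu_k$. We claim that

$$\mathbb E_{z_{\ge j}}{\rm TV}(\mathsf T_j,\mathsf T_J)\le J\Gamma^2\sqrt{\mathcal B/M}. \tag{9}$$

Fix $j\le k<J$ and $z_{<k}$, and draw the table of party $g$ from $\nu_{k-1}$. Let $X$ be its content at $\mathsf c_k$. By (4), the $M$ possible values $y$ of $z_k$ give $M$ distinct cells $\mathsf c_{k+1}$. Let $X_y$ be their contents. All these contents are independent and uniform, so

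$$\sum_yI(X_y;\Pi\mid X)\le\mathcal B.$$

For $z_k=y$, the law $\mathsf T_k$ arises by biasing $X$, and $\mathsf T_{k+1}$ by biasing both $X$ and $X_y$. The density bound and Pinsker's inequality give

$${\rm TV}(\mathsf T_k,\mathsf T_{k+1})\le\Gamma^2\,\mathbb E\,{\rm TV}(\mathsf P_{\Pi|X},\mathsf P_{\Pi|X,X_y})\le\Gamma^2\sqrt{I(X_y;\Pi\mid X)}.$$

Averaging over $y$ and summing over $k$ proves (9).

**Step 3: A stopping time.** Keep $j$ and $z_{<j}$ fixed. Let $\mathsf N_y$ be the transcript law when every party has law $\nu_j$ with $z_j=y$, and put $\bar{\mathsf N}=\mathbb E_y\mathsf N_y$. Let $\mathsf P_z$ be the true transcript law.

Put $K=e^{h/50}$. Let $\tau(y)$ be the first message after which the likelihood ratio $\mathsf N_y/\bar{\mathsf N}$ is at least $K$, with $\tau(y)=\infty$ if there is none.

Changing $y$ changes a party's factor by a ratio of at most $\Gamma^2$. It therefore changes the conditional density of one message by a ratio of at most $\Gamma^4$. Consequently, $\mathsf N_y\le K\Gamma^4\bar{\mathsf N}$ on transcripts stopped at $\tau(y)$, including complete transcripts with $\tau(y)=\infty$.

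On transcripts stopped at $\tau(z_j)$, write $\mathsf P_z/\mathsf N_{z_j}=\prod_gl_g$, where $l_g$ is the ratio of the factors of party $g$ under $\nu_J$ and $\nu_j$. Since $(1-\prod_g l_g)_+\le\sum_g(1-l_g)_+$, the stopped laws satisfy

$${\rm TV}_{\rm stop}(\mathsf P_z,\mathsf N_{z_j})\le K\Gamma^4\sum_g\mathbb E_{y'}\int(1-l_g)_+\,d\mathsf N_{y'} .$$

In $\mathsf N_{y'}$, replace the factor of party $g$ by its version for $z_j$, at a cost of $\Gamma^2$. The integral becomes the total variation distance between the stopped versions of $\mathsf T_j$ and $\mathsf T_J$, with the other parties using the independent key $y'$. Stopping cannot increase this distance. By (9),

$$\mathbb E_{z_{\ge j}}{\rm TV}_{\rm stop}\le K\Gamma^8QJ\sqrt{\mathcal B/M}\le QJ\sqrt{\mathcal B}\,e^{-h/60}\le\tfrac1{20}. \tag{10}$$

**Step 4: Every key must be partly revealed.** Define the increasing lists $\mathcal L_t=\{y:\tau(y)\le t\}$. Under $\bar{\mathsf N}$, each likelihood ratio is a nonnegative martingale, so it reaches $K$ with probability at most $1/K$. The final list thus has expected size at most $M/K$.

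Write $\tau=\tau(z_j)$. Consider the union of two events:

- $\tau=\infty$ and the protocol identifies $z_J$;
- $\tau<\infty$ and $|\mathcal L_\tau|>20M/K$.

This union is determined by $z$ and the stopped transcript. When $\Pi\sim\mathsf N_{z_j}$, the key $z_J$ is independent of $\Pi$, so the union has probability at most $1/M+1/20$. By (10), its true probability is at most $1/M+1/10\le1/4$.

Let $\mathcal L^*$ be the largest $\mathcal L_t$ of size at most $20M/K$. It is a function of $(\Pi,z_{<j})$. Outside the union, success implies $z_j\in\mathcal L^*$. Averaging over $z_{<j}$ gives $\Pr(z_j\in\mathcal L^*)\ge1/4$. Fano's inequality for lists yields

$$I(z_j;\Pi\mid z_{<j})\ge\tfrac14\log(K/20)-\log2\ge h/300 .$$

Summing over the $J-1\ge2^\Lambda$ values of $j$ gives $I(z;\Pi)\ge2^\Lambda h/300$. Comparing with (8) proves the lemma. ∎

## Appendix F: Proof of Theorem 3

Here $o(1)$ refers to $\varphi\to0$, uniformly in the other parameters.

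**Parameters.** We use one construction with two parameter choices.

| | Case I: $\eta\ge\varphi^{2/25}$ | Case II: $\eta<\varphi^{2/25}$ |
|---|---|---|
| $\Lambda$ | $\lceil\frac23\log_2\frac1{\eta\varphi}\rceil$ | $\lceil\frac25\log_2\frac1\varphi\rceil$ |
| $r$ | $\eta^{-1/2}2^{-\Lambda/2}$ | $1$ |
| $\kappa$ | $\eta\Lambda^{-14}$ | $2^{-\Lambda}\Lambda^{-14}$ |
| $p$ | $r^2/\Lambda$ | $2^{-2\Lambda}/\Lambda$ |
| $\ell_1$ | $\max\{\ell:r2^{\ell/2}\le\eta\Lambda^{-9}\}$ | $-1$ |

Put $R=r2^{\Lambda/2}$ and $R_1=r2^{\ell_1/2}$. In both cases, $\Lambda\asymp\log(1/\varphi)$, $R=\Omega(1)$, and

$$\kappa R^2=\Lambda^{-14},\qquad \kappa r\asymp\mathcal E\Lambda^{-14},\qquad p^2\le\varphi^22^\Lambda/\Lambda^2. \tag{11}$$

In Case I, $r/\eta\le\varphi^{6/25}$. Hence $\ell_0\le\ell_1<\Lambda$ and $R_1\asymp\eta\Lambda^{-9}$.

Take $h=\lfloor d/(4\Lambda)\rfloor$ and $Q=\Lambda^{14}$. For small $\varphi$, we have $U\ge3Q$ and $1+\Lambda(2h+1)\le d$. Also $h=\Omega(d^{2/3})$, while $\log(QJ\sqrt{U\mu n^2})=O(d^{1/3})$. So Lemma 5 applies.

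**The instance.** Write the first coordinate of $w$ as $w_1=rv$ and the next $\Lambda(2h+1)$ coordinates as $ru$. Let $B_0=\min\{B,\varepsilon\}/4$, $\zeta(t)=t\chi(|t|)$ and $Y_\ell=\Lambda^32^{\ell/2}$. Define

$$W[\Theta](w)=\frac{\kappa r^3}{\eta B_0}\sum_{\ell\le\ell_1}Y_\ell\,\zeta(v/Y_\ell)\,\Phi_\ell[\Theta](u),\qquad D[\Theta](w)=\kappa r^2\sum_{\ell>\ell_1}\Phi_\ell[\Theta](u),$$

with $W=0$ in Case II.

Put $\bar R=\Lambda^5R$, and choose $\kappa_0\in[\kappa,2\kappa]$ with $\kappa_0(1-\eta\kappa_0)^2=\kappa$. Let $V(w)=\kappa_0\bar R^2V_0(\|w\|/\bar R)$, where $V_0''=\chi$ and $V_0(0)=V_0'(0)=0$.

There are $U_1=Q\lfloor U/(3Q)\rfloor\ge U/6$ clients of each of three types, and the remaining clients have zero loss. A record's label is its client's type. For a record with table $\Theta$, the three losses are

$$B_0w_1+W[\Theta](w),\qquad -B_0w_1-D[\Theta](w),\qquad V(w).$$

Each party has $U_1/Q$ clients of each of the first two types, with records drawn by (5). By linearity, their population losses are these expressions with $\Theta=\Theta_g$.

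**The assumptions hold for every realization of the tables.** We have $\|\Theta_g\|_\infty=\sqrt2/\beta$. Lemma 4 and the product rule give

$$\|\nabla^kW\|=O\big((\kappa/\eta)\Lambda^8R_1^{3-k}\big)\quad(0\le k\le3,\ \text{Case I}), \tag{12}$$

$$\|\nabla^kD\|=O(\kappa\Lambda^4R^{2-k})\ \ (k=0,1),\quad \|\nabla^2D\|=O(\kappa\Lambda^5),\quad \|\nabla^3D\|=O(\kappa\Lambda^4/R_1). \tag{13}$$

All these quantities are $o(1)$. The first three derivatives of $V$ are $O(\kappa\bar R)$, $O(\kappa)$ and $O(\kappa/\bar R)$, which are also $o(1)$. This proves the gradient bound and Assumptions 2 and 3.

In $G$, the linear parts of the first two types cancel, leaving a constant plus $o(1)$. The contribution of the third type is nonnegative and vanishes at $0$. So the initial gap is $o(1)$.

The variances in Assumption 4 are at most $1/p$ times the squared derivatives of the fine part. In Case I, the fine part lies in $W$, and (12) applies to it with $r2^{\ell_0/2}$ in place of $R_1$. Its first two derivatives are thus $O(r\Lambda^{-5})$. In Case II they are $O(\kappa\Lambda^5)$. In both cases the variances are $o(1)$.

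**Small gradients reveal $z_J$.** Let $\bar\Theta$ be the average of the $\Theta_g$. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of $\mathbb R^{2h}$, and take a union bound over the cells. This gives

$$\Pr\big(\|\bar\Theta-\Theta^z\|_\infty>\Lambda^{-6}\big)\le J2^{h(\Lambda+1)}5^{2h}e^{-\beta^2h\Lambda^2/8}\le\tfrac14. \tag{14}$$

Assume $\|\bar\Theta-\Theta^z\|_\infty\le\Lambda^{-6}$ and $\|\nabla G(w)\|\le\kappa r/120$. Then $\tilde G=(U/U_1)G$ satisfies $\|\nabla\tilde G(w)\|\le\kappa r/20$.

Let $\mathbf e_1$ be the first basis vector. By (12), the gradient $\nabla G_i$ of a first-type client differs from $B_0\mathbf e_1$ by at most

$$\eta B_0\sup\|\nabla^2W\|+2\sup\|\nabla W\|=O(\kappa\eta/\Lambda).$$

By (13), that of a second-type client differs from $-B_0\mathbf e_1$ by $O(\kappa\Lambda^4R)$, and its first coordinate is exactly $-B_0$. That of a third-type client equals $\kappa w$ for $\|w\|\le\bar R$ and has norm at least $\kappa\bar R/4$ otherwise.

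It follows that $\|w\|<\bar R$. In Case I, the first coordinate of $\nabla\tilde G$ then shows that $|w_1|\le r/20+O(\eta/\Lambda)=o(\eta)$.

In Case I, $W$ vanishes unless $|w_1|\le2\Lambda^3R_1=o(\eta)$. The inner step of a first-type client changes $w_1$ by $-\eta(B_0+o(1))$, so it lands outside the support of $W$. Near $w$, therefore,

$$G_i=B_0w_1-\eta B_0^2-\eta B_0\,\partial_{w_1}W .$$

This identity is trivial in Case II. In both cases, near $w$,

$$\tilde G=\text{const}+\frac\kappa2\|w\|^2-\kappa r^2\sum_{\ell\le\ell_1}\zeta'(v/Y_\ell)\,\Phi_\ell[\bar\Theta](u)-\frac1Q\sum_gD[\Theta_g]\big(w+\eta\nabla D[\Theta_g](w)\big). \tag{15}$$

Differentiating in $w_1$ gives

$$\Big|v-\sum_{\ell\le\ell_1}\zeta''(v/Y_\ell)\,\Phi_\ell[\bar\Theta](u)/Y_\ell\Big|\le\tfrac1{20}.$$

Only levels with $Y_\ell\le|v|$ contribute to the sum, and each contributes $O(\Lambda^{-2}Y_\ell)$. The sum is thus $O(\Lambda^{-2}|v|)$. Hence $|v|\le1/10$, and every $\zeta'(v/Y_\ell)$ equals $1$.

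By Lemma 4, the gradient of $D(w+\eta\nabla D(w))$ differs from $\nabla D(w)$, in the norm $\|\cdot\|_A$, by at most

$$2\eta\cdot O(\kappa\Lambda^5)\cdot O(\kappa r\Lambda^5)=o(\kappa r).$$

Differentiating (15) in the coordinates $ru$ now gives

$$\|u-\nabla\Phi[\bar\Theta](u)\|_A\le\tfrac1{20}+o(1).$$

By Lemma 4 again, replacing $\bar\Theta$ by $\Theta^z$ changes the left side by $O(1/\Lambda)$. Lemma 3 then shows that $z_J$ is the element of $\mathcal Y$ nearest to the register $x'_\Lambda$ of $w$.

**Conclusion.** By (11),

$$U\mu n^2p^2=dp^2/\varphi^2\le d\,2^\Lambda/\Lambda^2=o(2^\Lambda h).$$

By Lemma 5, decoding $z_J$ from $\hat w$ succeeds with probability less than $1/2$. Together with (14), this shows that $\|\nabla G(\hat w)\|>\kappa r/120$ with probability at least $1/4$. Some realization of the tables therefore has $\mathbb E\|\nabla G(\hat w)\|\ge\kappa r/480$, and (11) completes the proof. ∎

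## References

[1] K. Wei, J. Li, C. Ma, M. Ding, W. Chen, J. Wu, M. Tao, and H. V. Poor, "Personalized federated learning with differential privacy and convergence guarantee," *IEEE Trans. Inf. Forensics Security*, vol. 18, 2023.

[2] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," in *Proc. ICML*, 2017.

[3] A. Fallah, A. Mokhtari, and A. Ozdaglar, "Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach," in *Proc. NeurIPS*, 2020.

[4] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *Proc. ICML*, 2023.

[5] A. Lowy, A. Ghafelebashi, and M. Razaviyayn, "Private non-convex federated learning without a trusted server," in *Proc. AISTATS*, 2023.

[6] R. Das, S. Kale, Z. Xu, T. Zhang, and S. Sanghavi, "Beyond uniform Lipschitz condition in differentially private optimization," in *Proc. ICML*, 2023.

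[7] I. Mironov, "Rényi differential privacy," in *Proc. IEEE CSF*, 2017.

[8] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[9] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[10] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, "Second-order information in non-convex stochastic optimization: Power and limitations," in *Proc. COLT*, 2020.

[11] V. Feldman and T. Steinke, "Calibrating noise to variance in adaptive data analysis," in *Proc. COLT*, 2018.

[12] J. Li, M. Khodak, S. Caldas, and A. Talwalkar, "Differentially private meta-learning," in *Proc. ICLR*, 2020.

[13] X. Zhou and R. Bassily, "Task-level differentially private meta learning," in *Proc. NeurIPS*, 2022.

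[14] X. Zhao et al., "Convergence-privacy-fairness trade-off in personalized federated learning," arXiv:2506.14251.

[15] A. Lowy, J. Ullman, and S. J. Wright, "How to make the gradients small privately: Improved rates for differentially private non-convex optimization," in *Proc. ICML*, 2024.

[16] R. F. Barber and J. C. Duchi, "Privacy and statistical risk: Formalisms and minimax bounds," arXiv:1412.4451.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[18] "Gradient descent is optimal for nonconvex optimization when $d\ge7$," arXiv:2612.39689.

[19] "Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization," arXiv:2612.42959.

[20] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

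[21] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

[22] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *Proc. COLT*, 2019.

[23] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *Proc. FOCS*, 2019.
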